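\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\M}{\mathsf{M}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{Superintegrable Unitary Ensembles with Rapidly Decaying Weights: a Classification for $N\ge 9$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A unitary ensemble of $N\times N$ Hermitian matrices is called superintegrable, or hypergeometric, if the average of every Schur polynomial is a content product times a specialized Schur function. We classify these ensembles among all weights on $\mathbb R$ that have no atoms and whose moments satisfy $\log m_{2j}=o(j^2)$. The factorization is assumed at one size $N\ge9$, with an arbitrary content function and an arbitrary specialization. Besides the Gaussian, Laguerre and Jacobi weights, the list contains exactly the weights $|x|^ae^{-x^2}$ and $|x|^a(1-x^2)^b(1+x)^e$ with $e=0,1,2$, and one two-interval family for each parity of $N$, up to dilation. We evaluate the Schur--Selberg integral of the two-interval families. If the content function is rational, as it is for rationally weighted Hurwitz numbers, only the three classical weights occur; for this it suffices that $N\ge5$ and that the weight has no atoms and finite moments. For ensembles defined by such weights, this answers a question of Sushkov.
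\end{abstract}

\section{Introduction and main results}
\label{sec:intro}

\subsection{Hypergeometric ensembles}

Throughout the paper, $\mu$ is a probability measure on $\mathbb R$ \emph{without atoms}, and all its moments $m_k=\int x^k\dif\mu$ are finite. The unitary ensemble of size $N$ with weight $\mu$ is the unitarily invariant random Hermitian matrix $X$ whose eigenvalues have joint law proportional to $\Delta^2(x)\prod_{i=1}^N\dif\mu(x_i)$. Its partition function is
\begin{equation}
    Z_N(\mathbf u)=\Bigl\langle\exp\sum_{k\ge1}\frac{u_k}{k}\tr X^k\Bigr\rangle
    =\sum_{\ell(\lambda)\le N}\langle\chi_\lambda\rangle\,s_\lambda(\mathbf u).
\end{equation}
Here $\chi_\lambda$ is the Schur polynomial of the eigenvalues, and $s_\lambda(\mathbf u)$ is the Schur function with power sums $u_1,u_2,\dots$.

\begin{dfn}
\label{def:hyp}
The pair $(\mu,N)$ is \emph{hypergeometric} if there are a function $r\colon\{1-N,2-N,\dots\}\to\C$ and a complex sequence $\mathbf u^*$ such that
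\begin{equation}
    \label{eq:hyp}
    \langle\chi_\lambda\rangle=s_\lambda(\mathbf u^*)\prod_{(i,j)\in\lambda}r(j-i)
    \qquad\text{whenever }\ell(\lambda)\le N .
\end{equation}
We call $r$ the \emph{content function}.
\end{dfn}

If we put $r(-N)=0$, condition \eqref{eq:hyp} says that $Z_N$ is a hypergeometric tau function in the sense of Orlov and Scherbin \cite{OS}. Equivalently, the correlator $\langle\prod_j\tr X^{\lambda_j}\rangle$, $\lambda\vdash n$, is the coefficient of the class sum $C_\lambda$ in the central element
\begin{equation}
    \label{eq:central}
    \prod_{i=1}^n r(\mathcal J_i)\sum_{\nu\vdash n}u^*_{\nu_1}\cdots u^*_{\nu_{\ell(\nu)}}\,C_\nu
    \ \in\ \C[\mathfrak S_n],
\end{equation}
where the $\mathcal J_i$ are the Young--Jucys--Murphy elements. This is the mechanism that expresses correlators through weighted Hurwitz numbers \cite{HO,GGR}. In the physics literature \eqref{eq:hyp} is called superintegrability \cite{MM,CM}.

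Sushkov \cite[Theorem~1.5]{S} proved that the Jacobi weight $(x-p)^a(q-x)^b$ on an arbitrary interval $(p,q)$ satisfies \eqref{eq:hyp} with
\begin{equation}
    \label{eq:jacobi}
    r(c)=\frac{N+c}{2N+a+b+c},\qquad u^*_k=(N+a)q^k+(N+b)p^k .
\end{equation}
He then asked which elements \eqref{eq:central} with rational $r$ come from unitarily invariant ensembles \cite[Section~6, Problem~3]{S}. We study this question for ensembles defined by a weight, and we allow $r$ to be arbitrary. Our main result is the following.

\begin{thm}
\label{thm:main}
Let $N\ge9$. Let $\mu$ have no atoms and satisfy
\begin{equation}
    \label{eq:growth}
    \log m_{2j}=o(j^2),\qquad j\to\infty .
\end{equation}
Then $(\mu,N)$ is hypergeometric if and only if, after multiplying $x$ by a nonzero real number, $\mu$ has a density proportional to one of the following, with $a,b>-1$.
\begin{enumerate}
    \item[\rm(I)] The classical weights: $e^{-(x-p)^2}$ on $\mathbb R$, \ $(x-p)^ae^{-x}$ on $(p,\infty)$, and $(x-p)^a(q-x)^b$ on $(p,q)$.
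    \item[\rm(II)] The weight $|x|^ae^{-x^2}$ on $\mathbb R$, and the weights
    \[
        |x|^a(1-x^2)^b(1+x)^e\quad\text{on }(-1,1),\qquad e\in\{0,1,2\}.
    \]
    \item[\rm(III)] The two-interval weights
    \[
        |x+p|\,(1+x)^e(x^2-p^2)^a(1-x^2)^b\quad\text{on }\{|p|<|x|<1\},\qquad 0<|p|<1,
    \]
    where $e=1$ if $N$ is even and $e=0$ if $N$ is odd.
\end{enumerate}
\end{thm}

No smoothness of the weight is assumed, and no differential or difference equation. Condition \eqref{eq:growth} holds for every measure with compact support, and for every density $e^{-V}$ with $V(x)/\log^2|x|\to\infty$. It cannot be weakened to $O(j^2)$, atoms cannot be allowed, and the statement fails for $N=3$; see Section~\ref{subs:sharp}. We do not claim that the bound $N\ge9$ is optimal.

In two cases a smaller size is enough. The first is the case that Sushkov asked about, and it needs no growth condition.

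\begin{thm}
\label{thm:rational}
Let $N\ge5$, and let $\mu$ have no atoms and finite moments.
\begin{enumerate}
    \item[\rm(a)] The pair $(\mu,N)$ is hypergeometric with a rational content function if and only if $\mu$ is a Gaussian, Laguerre or Jacobi weight, that is, a dilation of a weight in {\rm(I)}.
    \item[\rm(b)] If $\mu$ is supported in $[0,\infty)$ and satisfies \eqref{eq:growth}, then $(\mu,N)$ is hypergeometric if and only if $\mu$ is a Laguerre or Jacobi weight.
\end{enumerate}
\end{thm}

\begin{remark}[Arbitrary box weights]
Cassia and Mishnyakov \cite[Definition~3.3]{CM} define superintegrability with an arbitrary function $\gamma(i,j)$ in place of $r(j-i)$. This gives the same class. Indeed, put $r(j-1)=\gamma(1,j)$ and $r(1-i)=\gamma(i,1)$, so that \eqref{eq:hyp} holds for hooks. Both sides of \eqref{eq:hyp} satisfy the Giambelli formula, which expresses the value at $\lambda$ as a determinant of values at hooks; for the left side this is proved in \cite{BOS}. Hence \eqref{eq:hyp} holds for all $\lambda$.
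\end{remark}

\subsection{Content functions and a Schur--Selberg integral on two intervals}

The next theorem contains the ``if'' parts of the two theorems above. Put $[k]=k$ for even $k$ and $[k]=k+a$ for odd $k$.

\begin{thm}
\label{thm:formulas}
For $N\ge3$, all weights in {\rm(I)--(III)} are hypergeometric. One can take $r(c)=N+c$ for the Gaussian and Laguerre weights, and \eqref{eq:jacobi} for the Jacobi weight. For the two kinds of weights in {\rm(II)} one can take, respectively,
\begin{equation}
    r(c)=[N+c]\qquad\text{and}\qquad r(c)=\frac{[N+c]}{[N+c]+[N+e]+2b}.
\end{equation}
For the weights {\rm(III)}, where $N+e$ is odd,
\begin{equation}
    \label{eq:twocut}
    \langle\chi_\lambda\rangle=s_\lambda(\mathbf u^*)
    \prod_{\substack{(i,j)\in\lambda\\ N+j-i\ \mathrm{even}}}\frac{N+j-i}{2N+1+e+2a+2b+j-i},
\end{equation}
where
\begin{equation}
    \label{eq:twocut-u}
    u_k^*=\begin{cases}
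        e+p^k, & k\text{ odd},\\
        N+1+2a+(N+e+2b)\,p^k, & k\text{ even}.
    \end{cases}
\end{equation}
\end{thm}

In every case $\mathbf u^*$ is determined by $r$ through the one-row cases of \eqref{eq:hyp}. The classical cases are known. We have not found in the literature formula \eqref{eq:twocut}, or the case $e=2$, $a\ne0$ of (II).

\subsection{Earlier work and the plan of the paper}

The factorization \eqref{eq:hyp} goes back to Di Francesco and Itzykson \cite{DI} for the Gaussian weight and to Kadell's integral \cite{K} for the Jacobi weight. The survey \cite{MM} collects many further examples. Content functions that depend on a residue class appear in the monomial matrix models of \cite{CHPS}. The closest classification results are those of Cassia and Mishnyakov \cite{CM} and of Liu, Wang, Yang and Zhao \cite{LWYZ}. They list the members of given families of $(q,t)$-deformed weights for which superintegrability can be derived from Virasoro-type or hypergeometric constraints. Here the weight is unknown, so no such constraint is available at the start.

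The weights (II) with $e\le1$ and the weights (III) are familiar from the theory of orthogonal polynomials. They belong to the generalized Hermite and Gegenbauer polynomials, the little and big $-1$ Jacobi polynomials of Vinet and Zhedanov \cite{VZ}, and the Chihara polynomials \cite{GVZ}. We take the substitution $y=x^2$ from that theory. Our Lemma~\ref{lem:criterion} resembles the relation by which Zhedanov \cite{Zh} characterizes umbral classical polynomials, and the problem is also related to Chihara's classification of orthogonal Brenke polynomials \cite{Ch}. In those works a relation holds for orthogonal polynomials of every degree, while here only $N-1$ relations are given. To exploit them we view blocks of consecutive moments as points of a projective space, and apply the classical theory of varieties of minimal degree \cite{EH,H}.

\paragraph{Plan of the paper.}
Section~\ref{sec:prelim} restates \eqref{eq:hyp} as an integration by parts formula and collects facts about high moments and scrolls. Section~\ref{sec:necessity} proves that the list in Theorem~\ref{thm:main} is complete. Section~\ref{sec:cor} contains the proof of Theorem~\ref{thm:rational}, a corollary, and a discussion of the hypotheses. Theorem~\ref{thm:formulas} is proved in Section~\ref{sec:sufficiency}, and Section~\ref{sec:conclusion} lists open problems.

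\section{Preliminaries}
\label{sec:prelim}

Let $\cP_n$ be the space of complex polynomials of degree at most $n$. For a polynomial $P$ put
\[
    \widehat P(k)=\int x^kP(x)\,\dif\mu(x).
\]
``For large $k$'' means for all sufficiently large $k$. A \emph{M\"obius function} is a nonconstant fractional linear function.

\subsection{An integration by parts criterion}

Let $U=\{P\in\cP_{N-1}:\widehat P(0)=0\}$. This space has dimension $N-1$.

\begin{lemma}
\label{lem:criterion}
The pair $(\mu,N)$ is hypergeometric if and only if there are nonzero numbers $t_0,t_1,\dots$ and a linear map $T\colon U\to\cP_{N-1}$ such that
\begin{equation}
    \label{eq:criterion}
    t_k\,\widehat{xP}(k)=\widehat{TP}(k)\qquad\text{for all }P\in U,\ k\ge0 .
\end{equation}
The content function is $r(c)=1/t_{N+c-1}$. In this case, put $\pi_k=(t_0\cdots t_{k-1})^{-1}$ and
\[
    \cH(z)=\sum_{k\ge0}h_kz^k=\exp\sum_{k\ge1}\frac{u_k^*}{k}z^k ,
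\]
with $h_k=0$ for $k<0$. Then $\cP_{N-1}$ has a basis $P_0,\dots,P_{N-1}$ with
\begin{equation}
    \label{eq:basis}
    \widehat{P_j}(k)=\pi_kh_{k-j},\qquad TP_j=P_{j-1}\quad(j\ge1).
\end{equation}
\end{lemma}

\begin{proof}
If \eqref{eq:hyp} holds, then $r$ has no zeros, because $\langle\det X^{2k}\rangle>0$ for all $k$. So it is enough to consider content functions $r(c)=1/t_{N+c-1}$.

Put $l_i=\lambda_i+N-i$, and let the column index $j$ run from $0$ to $N-1$. By the Andr\'eief and Jacobi--Trudi identities, the two sides of \eqref{eq:hyp} are
\[
    \frac{\det[m_{l_i+j}]}{\det[m_{N-i+j}]}
    \qquad\text{and}\qquad
    \frac{\det[\pi_{l_i}h_{l_i-j}]}{\det[\pi_{N-i}h_{N-i-j}]} .
\]
Thus \eqref{eq:hyp} says that the $\infty\times N$ matrices $[m_{k+j}]$ and $[\pi_kh_{k-j}]$ have proportional maximal minors. This holds if and only if they have the same column space, that is, if and only if there is a basis with $\widehat{P_j}(k)=\pi_kh_{k-j}$. Given such a basis, $P_1,\dots,P_{N-1}$ span $U$, and the map $TP_j=P_{j-1}$ satisfies \eqref{eq:criterion}.

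Conversely, assume \eqref{eq:criterion}. Let $P_{N-1}$ be the orthogonal polynomial of degree $N-1$, scaled so that $\widehat{P_{N-1}}(N-1)=\pi_{N-1}$. Define $h$ by $\widehat{P_{N-1}}(k)=\pi_kh_{k-N+1}$. Then $h_0=1$ and $h_k=0$ for $k<0$. If $\widehat{P_j}(k)=\pi_kh_{k-j}$ and $j\ge1$, then $P_j\in U$, and $P_{j-1}=TP_j$ satisfies $\widehat{P_{j-1}}(k)=\pi_kh_{k-j+1}$. This produces the required basis.
\end{proof}

\subsection{High moments}
\label{subs:moments}

We will apply some arguments to auxiliary measures, which may change sign. A real measure $v$ on $\mathbb R$ is called \emph{tame} if it has no atoms, $\log\int x^{2j}\dif|v|=o(j^2)$, and the restriction of $v$ or of $-v$ to some set $\{|x|>\rho_0\}$ is a nonzero positive measure. The overall sign will not matter, and we take it to be positive. When we work with $v$, the symbols $m_k$ and $\widehat P$ refer to $v$. Under \eqref{eq:growth}, the measure $\mu$ is tame.

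Let $\rho\in(0,\infty]$ be the supremum of $|x|$ on the support of $v$. Every set $\{\rho_1<|x|<\rho\}$ with $\rho_0\le\rho_1<\rho$ has positive mass. Suppose that a polynomial $F\ne0$ is nonnegative on such a set. Then $\widehat F(2j)>0$ for large $j$. Moreover, for every $\rho_2<\rho$ and every $P$, the contribution of $\{|x|\le\rho_2\}$ to $\widehat P(2j)$ is $o(\widehat F(2j))$. This gives the following facts.
\begin{enumerate}
    \item[(T1)] $m_{2j}\sim\int x^{2j}\dif|v|$ and $m_{2j+2}/m_{2j}\to\rho^2$. If $\rho<\infty$, then $m_{2j}=o(\rho^{2j})$.
    \item[(T2)] If $P\ne0$ is even or odd, then $\widehat P(k)\ne0$ for large $k$ of the same parity as $P$. If $v$ is supported in $[0,\infty)$, then $\widehat P(k)\ne0$ for large $k$, for every $P\neq0$.
    \item[(T3)] If $\widehat P(k)=0$ for large $k$, then $P=0$.
\end{enumerate}
For (T2) consider the real and imaginary parts of $P$, and for (T3) take $F=P\bar P$. By (T3), the map $T$ in \eqref{eq:criterion} is injective.

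We call $v$ an \emph{Euler measure} if, after a real dilation, it is a multiple of $x^ae^{-x}\dif x$ on $(0,\infty)$ or of $x^a(1-x)^b\dif x$ on $(0,1)$.

\begin{lemma}
\label{lem:tame}
Let $v$ be tame.
\begin{enumerate}
    \item[\rm(a)] Let $\sigma$ be an automorphism of a compact Riemann surface, $\xi$ a point, and $Y$ a meromorphic function. If $m_{2j+2}/m_{2j}=Y(\sigma^j\xi)$ for large $j$, then the surface is $\PP^1$, and it has a coordinate in which $\sigma(z)=z+1$ and $\xi=0$.
    \item[\rm(b)] Let $0<|q|\le1$ and $q^2\ne1$. If $q^k\widehat A(k)=\widehat B(k)$ for large $k$, then $A=B=0$.
    \item[\rm(c)] If $m_{k+1}/m_k$ is a M\"obius function of $k$ for large $k$, then $v$ is an Euler measure.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (T2) the ratio $m_{2j+2}/m_{2j}$ takes each value finitely often. So $Y$ is nonconstant and the orbit is infinite. By (T1) the orbit accumulates only at the finite set $Y^{-1}(\rho^2)$. In genus at least $2$ all orbits are finite. In genus $1$, and for a rotation of $\PP^1$, every point of an infinite orbit is an accumulation point. Hence $\sigma$ is a parabolic or loxodromic transformation of $\PP^1$.

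In the loxodromic case the orbit converges geometrically fast. If $\rho<\infty$, then $m_{2j}/\rho^{2j}$ has a nonzero limit, contrary to (T1). If $\rho=\infty$, then $\log m_{2j}\ge Cj^2$ with $C>0$, contrary to tameness.

(b) Suppose that $B\ne0$. Taking linear combinations of shifts of the relation, we get for every polynomial $F$ and large $k$
\begin{equation}
    \label{eq:qshift}
    \int x^kF(x)B(x)\,\dif v=q^k\int x^kF(qx)A(x)\,\dif v .
\end{equation}
If $\rho<\infty$, take $F=\bar B\cdot(x^2-q^2\rho^2)^M(x^2-\bar q^2\rho^2)^M$ with $M>2\deg B$. Then $FB\ge0$ vanishes at $\pm\rho$ to order at most $2\deg B$, while $F(qx)$ vanishes there to order at least $M$. For even $k\to\infty$ the right side of \eqref{eq:qshift} is negligible compared with the left side, a contradiction.

If $\rho=\infty$ and $|q|<1$, take $F=\bar B$. For some fixed $d\ge1$ and large even $k$ we get $m_k\le C|q|^km_{k+2d}$, which contradicts tameness.

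If $\rho=\infty$ and $|q|=1$, let $d=\max(\deg A,\deg B)$, and let $A_d,B_d$ be the coefficients of $x^d$. Dividing the relation by $m_{k+d}$ shows that $q^kA_d-B_d\to0$ as $k\to\infty$ with $k+d$ even. This forces $q^2=1$.

So $B=0$, and then $A=0$ by (T3).

(c) The M\"obius function has real coefficients, and by (T1) its absolute value tends to $\rho\ne0$. After a dilation it equals $k+a+1$ or $(k+a+1)/(k+a+b+2)$. In the second case $b>-1$, because $m_{2j}\to0$. Thus for large $J$ the measure $x^Jv$ has the same moments as a multiple of $x^{J+a}e^{-x}\dif x$ or of $x^{J+a}(1-x)^b\dif x$. By (T1) it has exponential tails, so the two measures coincide. Since $v$ has no atom at $0$, we may divide by $x^J$.
\end{proof}

We also need to describe the polynomials whose moments vanish on one parity class. For $i\in\mathbb Z/2$ put
\[
    \cK_i=\{P:\ \widehat P(k)=0\text{ for large }k\equiv i\!\!\pmod 2\}.
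\]
Then $\cK_0\cap\cK_1=0$, and $xP\in\cK_i$ if and only if $P\in\cK_{i+1}$. The space $\cK_i$ is a $\C[x^2]$-module stable under complex conjugation. By (T2) it contains no nonzero polynomial of parity $i$, so it is free of rank at most one.

Suppose that these modules are nonzero. Let $G$ be a nonzero element of $\cK_0\cup\cK_1$ of least degree $g$, say $G\in\cK_\epsilon$. Then $G(0)\ne0$, we may take $G$ real, and
\begin{equation}
    \label{eq:K}
    \cK_\epsilon=G\,\C[x^2],\qquad \cK_{\epsilon+1}=xG\,\C[x^2].
\end{equation}
We call $v$ \emph{reflective} if such a $G$ exists, $g\le2$, and $|m_{2j}|\le(Cj)^j$ for $j\ge1$.

A reflective measure has exponential tails. For large $J\equiv\epsilon+1$ all odd moments of $x^JGv$ vanish, so this measure is even. Since there is no atom at $0$, the measure $Gv$ is even if $\epsilon=1$ and odd if $\epsilon=0$. In particular, for $P\in\cK_i$ we then have $\widehat P(k)=0$ for \emph{all} $k\equiv i$.

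\subsection{Rational normal curves and scrolls}

Let $A_1,\dots,A_d,B_1,\dots,B_d$ be linear forms on $\PP^m$. Assume that for every $c\in\PP^1$ the $d$ forms $cA_i-B_i$ (the forms $A_i$ if $c=\infty$) are linearly independent. Let $L_c$ be their common zero set. The union $S=\bigcup_cL_c$ is cut out by the quadrics $A_iB_j-A_jB_i$. We use the following standard facts; see \cite[Lectures 1, 8, 9, 18]{H} and \cite{EH}.
\begin{enumerate}
    \item[(S1)] If $d=m$, then $c\mapsto L_c$ is an isomorphism of $\PP^1$ onto a rational normal curve of degree $m$.
    \item[(S2)] If $d=m-1\ge3$, then $S$ is an irreducible surface: a rational normal scroll or a cone over a rational normal curve. Its general hyperplane section is a rational normal curve in $\PP^{m-1}$. The lines $L_c$ are disjoint, except at the vertex in the case of a cone, and $S$ contains at most one other line. Away from the vertex, the function $\theta$ equal to $c$ on $L_c$ is a morphism to $\PP^1$.
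    \item[(S3)] Two distinct rational normal curves in $\PP^m$ have at most $m+2$ common points.
    \item[(S4)] An irreducible curve of degree $d$ spans a projective space of dimension at most $d$.
\end{enumerate}

\section{Proof of Theorem \ref{thm:main}: the list is complete}
\label{sec:necessity}

The argument has four steps. In Section~\ref{subs:pencils} we study relations like \eqref{eq:criterion} for large $k$, when $t$ takes each value finitely often. In Section~\ref{subs:pearson} we use small $k$ to identify the classical weights. In Section~\ref{subs:repeat} we treat sequences $t$ that repeat a value infinitely often. After these steps $\mu$ is either classical or reflective, and Section~\ref{subs:reflective} classifies the reflective weights.

\subsection{Relations between high moments}
\label{subs:pencils}

In this subsection $v$ is a tame measure. A sequence $t$ is \emph{free} if it takes each value only finitely often. Put
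\[
    \cR_n(t)=\{(A,B)\in\cP_n\times\cP_n:\ t_k\widehat A(k)=\widehat B(k)\text{ for large }k\}.
\]
If $t$ is free, then by (T3) the two components of every nonzero pair in $\cR_n(t)$ are linearly independent. Replacing $t$ by a M\"obius function of $t$ changes these pairs by an invertible $2\times2$ matrix.

\begin{lemma}
\label{lem:mobius}
Let $t$ be free, and let $\dim\cR_n(t)\ge n-1$ for some $n\ge2$. Suppose that $t_k=\varphi(t_{k-1})$ for large $k$, where $\varphi$ is a M\"obius function. Then $t_k$ is a M\"obius function of $k$ for large $k$, and $|m_k|\le(Ck)^k$ for $k\ge1$.

Moreover, let $\cR_n$ denote the space $\cR_n(t')$ for the sequence $t'_k=k$. There are $d\in\{1,2\}$ and linearly independent $\psi,\phi\in\cP_d$ such that $\cR_n$ has the basis
\begin{equation}
    \label{eq:Rbasis}
    \bigl(x^i\psi,\ x^i(\phi-i\psi)\bigr),\qquad 0\le i\le n-d .
\end{equation}
If $d=1$, then $v$ is an Euler measure.
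\end{lemma}

\begin{proof}
The transformation $\varphi$ has infinite order. So for large $k$, $t_k$ is a M\"obius function either of $k$ or of $q^k$, where $0<|q|\le1$ and $q$ is not a root of unity. Lemma~\ref{lem:tame}(b) excludes the second case.

The shift $k\mapsto k+1$ gives an injective map $\Theta(A,B)=(xA,x(B-A))$ from $\cR_l$ to $\cR_{l+1}$, and $\cR_l\cap\Theta\cR_l=\Theta\cR_{l-1}$. Hence the numbers $\delta_l=\dim\cR_l$ satisfy
\[
    \delta_{l+1}-\delta_l\ge\delta_l-\delta_{l-1}.
\]
Also $\delta_0=0$, and $\delta_l\le l+1$ because $A$ determines $B$. So the increments are $0$ up to some point and $1$ afterwards: $\delta_l=\max(0,l-d+1)$ with $d\ge1$. The assumption $\delta_n\ge n-1$ gives $d\le2$.

Let $(\psi,\phi)$ span $\cR_d$. The pairs $\Theta^i(\psi,\phi)$ form the basis \eqref{eq:Rbasis}. The relation $k\widehat\psi(k)=\widehat\phi(k)$ is a recurrence for the moments with coefficients linear in $k$, and this gives the bound on $|m_k|$. If $d=1$, Lemma~\ref{lem:tame}(c) applies.
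\end{proof}

From now on we regard $P\in\cP_n$ as a linear form on $\C^{n+1}$. Its value at $(m_k,\dots,m_{k+n})$ is $\widehat P(k)$.

\begin{lemma}
\label{lem:defect1}
If $t$ is free and $\dim\cR_n(t)\ge n$ for some $n\ge3$, then $v$ is an Euler measure.
\end{lemma}

\begin{proof}
By (S1) there is a rational normal curve $\gamma\colon\PP^1\to\PP^n$ such that $[m_k:\dots:m_{k+n}]=\gamma(t_k)$ for large $k$. Let $\gamma'$ and $\gamma''$ be obtained by deleting the last and the first coordinate. Their images span $\PP^{n-1}$, so they have degree at least $n-1>n/2$. Therefore both maps are birational onto their images.

For large $k$ we have $\gamma'(t_k)=\gamma''(t_{k-1})$. The two images have infinitely many common points, so they coincide, and $t_k=\varphi(t_{k-1})$ for large $k$ with $\varphi=(\gamma')^{-1}\circ\gamma''$. Lemma~\ref{lem:mobius} applies, and $d=1$ since $\dim\cR_n\ge n$.
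\end{proof}

The next statement is the main step of the proof.

\begin{prop}
\label{prop:core}
Let $t$ be free and $n\ge5$. Suppose that $\cR_n(t)$ contains a subspace $\mathcal W$ of dimension $n-1$ in which every pair has $A(0)=0$ and $\deg B<n$. Then at least one of the following holds.
\begin{enumerate}
    \item[\rm(i)] $t_k$ is a M\"obius function of $k$ for large $k$.
    \item[\rm(ii)] $v$ is an Euler measure.
    \item[\rm(iii)] $v$ is reflective, and $t_{2j}$ is a M\"obius function of $j$ for large $j$.
\end{enumerate}
If $v$ is supported in $[0,\infty)$, then {\rm(iii)} does not occur.
\end{prop}

\begin{proof}
The last assertion follows from (T2). If all pairs in $\mathcal W$ have $\deg A<n$, then Lemma~\ref{lem:defect1}, with $n-1$ in place of $n$, gives (ii). If all pairs have $B(0)=0$, the same lemma applies after dividing by $x$ and shifting $t$. So we assume that some pair has $\deg A=n$ and some pair has $B(0)\ne0$.

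\smallskip
\emph{Step 1: two scrolls.}
Put $\xi_k=[m_k:\dots:m_{k+n-1}]\in\PP^{n-1}$. Every point is a zero of a nonzero even polynomial and of a nonzero odd polynomial in $\cP_3$. So by (T2) no point equals $\xi_k$ for infinitely many $k$.

The pairs in $\mathcal W$ with $\deg A<n$ form a space of dimension $n-2$. By (S2) they define a surface $S\subset\PP^{n-1}$ with a function $\theta$. The pairs with $B(0)=0$, divided by $x$, define a surface $S'$ with a function $\theta'$. For large $k$,
\begin{equation}
    \label{eq:theta}
    \xi_k\in S\cap S',\qquad \theta(\xi_k)=t_k,\qquad \theta'(\xi_k)=t_{k-1}.
\end{equation}
If $S=S'$, the two families of lines coincide by (S2). Then $\theta$ is a M\"obius function of $\theta'$, and Lemma~\ref{lem:mobius} gives (i). From now on $S\ne S'$.

\smallskip
\emph{Step 2: a curve with an automorphism.}
Let $\Gamma\subset S\cap S'$ be the union of the one-dimensional components of the Zariski closure of the points $\xi_k$. It contains $\xi_k$ for large $k$, and each component contains infinitely many of these points. Intersecting with a general hyperplane and using (S2) and (S3), we get
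\begin{equation}
    \label{eq:degGamma}
    \deg\Gamma\le n .
\end{equation}
Since $t$ is free, $\theta$ is nonconstant on every component. A general line $L_c$ of $S$ is not contained in $S'$, and $S'$ is an intersection of quadrics. So $L_c$ meets $\Gamma$ in at most two points. Thus $\theta$ has total degree at most $2$ on $\Gamma$, and $\Gamma$ has at most two components.

A pair with $\deg A=n$ expresses $m_{k+n}$ through $m_k,\dots,m_{k+n-1}$ and $t_k$. A pair with $B(0)\ne0$ expresses $m_{k-1}$ through the same moments and $t_{k-1}$. By \eqref{eq:theta}, both $\xi_{k+1}$ and $\xi_{k-1}$ are rational functions of $\xi_k$ for large $k$. Hence the normalization of $\Gamma$ has an automorphism $\sigma$ with $\sigma\xi_k=\xi_{k+1}$ for large $k$.

If there are two components, $\sigma$ exchanges them, because both contain infinitely many $\xi_k$. In either case the points $\xi_{2j}$ with large $j$ lie on one component. By Lemma~\ref{lem:tame}(a) this component is rational, and $\sigma^2$ acts on it as a translation.

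\smallskip
\emph{Step 3: two components.}
Let $\Gamma_i$ be the component containing $\xi_k$ for large $k\equiv i$, and let $d_i$ be its degree. The function $\theta$ has degree $1$ on $\Gamma_0$, so $t_{2j}$ is a M\"obius function of $j$.

By (S4), $\dim(\cK_i\cap\cP_{n-1})\ge n-1-d_i$. By \eqref{eq:degGamma} these two dimensions add up to at least $n-2$. So the polynomial $G$ in \eqref{eq:K} exists and $g\le2$.

The ratio $m_{2j+2}/m_{2j}$ is a rational function of $j$. Suppose that it has a pole of order $s\ge1$ at infinity. Let $n_i$ be the number of even indices among $k,\dots,k+n-1$ for $k\equiv i$, so that $n_0+n_1=n$. On $\Gamma_i$, the ratio of the last and the first coordinates with even index has a pole of order $s(n_i-1)$. Therefore $s(n-2)\le d_0+d_1\le n$, and $s=1$. Hence $|m_{2j}|\le(Cj)^j$ in all cases, and (iii) holds.

\smallskip
\emph{Step 4: one component.}
Now $\sigma$ itself is a translation. Choose the coordinate $z$ in which $\xi_k$ is the point $z=k$. Then $t_k=t(k)$ and $m_{k+1}/m_k=y(k)$ for large $k$, where $t$ and $y$ are nonconstant rational functions and $\deg t\le2$. If $\deg t=1$ we have (i). If $\deg y=1$ we have (ii), by Lemma~\ref{lem:tame}(c). We assume that $\deg t=2$ and $\deg y\ge2$, and derive a contradiction.

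Put $y_0=1$ and $y_l(z)=y(z)y(z+1)\cdots y(z+l-1)$. These functions are linearly independent by (T3). Let
\[
    D_l=-\sum_{w\in\PP^1}\ \min_{0\le i\le l}\operatorname{ord}_w y_i
\]
be the degree of the linear system spanned by $y_0,\dots,y_l$. Then $D_0=0$, $D_1=\deg y\ge2$, $D_l\ge l$, and $D_{n-1}=\deg\Gamma\le n$. At every point $w$ the minima over intervals of indices satisfy
\[
    \min_{[0,l+1]}+\min_{[1,l]}\ \ge\ \min_{[0,l]}+\min_{[1,l+1]} .
\]
Summing over $w$ and using $y_{i+1}(z)=y(z)y_i(z+1)$, we get $D_{l+1}+D_{l-1}\le2D_l$. So the increments of $D_l$ are nonincreasing, and they are all at least $1$. It follows that $D_l=l+1$ for all $l\ge1$.

Clearing denominators, we identify the span of $y_0,\dots,y_l$ with a hyperplane $V_l$ in the space of binary forms of degree $l+1$. This hyperplane has no base points.

Write $t=Q_1/Q_2$ with coprime binary quadratic forms. A pair in $\mathcal W$ corresponds to a pair of forms $Q_2F,Q_1F\in V_n$. Here $F$ runs over a space of dimension $n-1$, which is a hyperplane in the space of forms of degree $n-1$. Let $\Lambda$ be a functional with kernel $V_n$. The functionals $F\mapsto\Lambda(Q_1F)$ and $F\mapsto\Lambda(Q_2F)$ vanish on this hyperplane, so they are linearly dependent. Therefore $V_n$ contains all multiples of some nonzero quadratic form $Q$.

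Let a superscript $+$ denote the substitution $z\mapsto z+1$. For $l\ge2$, the spans of $y_0,\dots,y_{l-1}$ and of $y_1,\dots,y_l$ give inclusions $\ell V_{l-1}\subset V_l$ and $\ell'V_{l-1}^+\subset V_l$, with linear forms $\ell,\ell'$. The space $\{F:\ell F\in V_l\}$ is proper, because $V_l$ has no base points. So it equals $V_{l-1}$, and similarly $\{F:\ell'F\in V_l\}=V_{l-1}^+$. Hence, if $V_l$ contains all multiples of $Q$, so do $V_{l-1}$ and $V_{l-1}^+$.

In particular, $V_{n-1}^+$ contains all multiples of $Q$ and of $Q^+$. If these two forms were not proportional, their multiples would span all multiples of their greatest common divisor, which has degree at most $1$. This is impossible in a hyperplane without base points. So $Q^+$ is proportional to $Q$, and both zeros of $Q$ are at $z=\infty$.

Descending to $l=1$, we find $Q\in V_1$. This means that $y$ takes its value at $\infty$ with multiplicity two. That value is finite, since a double pole would give $D_2\ge4$. So $y(k)=y(\infty)+O(k^{-2})$, and $|y(\infty)|=\rho$ by (T1). Then $m_{2j}/\rho^{2j}$ has a nonzero limit, which contradicts (T1).
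\end{proof}

\subsection{The classical weights}
\label{subs:pearson}

For the rest of Section~\ref{sec:necessity}, $\mu$ satisfies \eqref{eq:growth} and $(\mu,N)$ is hypergeometric, with $t$ and $T$ as in Lemma~\ref{lem:criterion}. The space
\begin{equation}
    \label{eq:W}
    \mathcal W=\{(xP,TP):P\in U\}\subset\cR_N(t)
\end{equation}
has the properties required in Proposition~\ref{prop:core}, with $n=N$. Put
\[
    R_c=\{c\,xP-TP:P\in U\}\quad(c\in\C),\qquad R_\infty=xU .
\]
For $c\ne0$ the space $R_c$ contains a polynomial of degree exactly $N$.

We use the standard characterization of the classical weights by the Pearson equation \cite{MBP,CP}. Suppose that
\begin{equation}
    \label{eq:pearson}
    \int\psi f'\,\dif\mu=\int\tau f\,\dif\mu\qquad\text{for all polynomials }f,
\end{equation}
where $\deg\psi\le2$ and $\deg\tau=1$. Then $\mu$ is a Gaussian, Laguerre or Jacobi weight according as $\deg\psi=0$, $1$ or $2$, and the zeros of $\psi$ are the finite endpoints of its support.

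\begin{lemma}
\label{lem:pearson}
Let $N\ge5$, and let $t_k$ be a M\"obius function of $k$ for large $k$. Then $\mu$ is a classical weight. If $\mu$ is not an Euler measure, then \eqref{eq:pearson} holds for a pair $\psi,\tau$ such that each $R_c$ is either $\psi\cP_{N-2}$, or the span of
\begin{equation}
    \label{eq:fibre}
    x^i\bigl((\kappa+i+1)\psi-x\tau\bigr),\qquad 0\le i\le N-2,
\end{equation}
for some $\kappa\in\C$.
\end{lemma}

\begin{proof}
Euler measures are classical, so we may assume that $d=2$ in Lemma~\ref{lem:mobius}. Then $\cR_N(t)$ has dimension $N-1$ and equals $\mathcal W$. Let $\tilde t$ be the M\"obius function with $t_k=\tilde t(k)$ for large $k$. By \eqref{eq:Rbasis},
\[
    R_{\tilde t(\kappa)}=\operatorname{span}\{x^i((\kappa+i)\psi-\phi):0\le i\le N-2\},
    \qquad R_{\tilde t(\infty)}=\psi\cP_{N-2}.
\]
Put $t_{-1}=\infty$. For every $k\ge-1$ and $F\in R_{t_k}$ we have $\int x^kF\dif\mu=0$; for $k=-1$ this is the definition of $U$. Define $\kappa_k\in\PP^1$ by $\tilde t(\kappa_k)=t_k$. We claim that $\kappa_k=k$ for all $k\ge-1$.

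If not, let $k$ be the largest exception, and let $i\in\{1,2,3\}$. The relations at $k+i$ give
\[
    (k+i)\widehat\psi(k+i)=\widehat\phi(k+i).
\]
The relations at $k$ give the same equation with $\kappa_k+i$ in place of the factor $k+i$, or $\widehat\psi(k+i)=0$ if $\kappa_k=\infty$. So $\widehat\psi$ and $\widehat\phi$ vanish at $k+1$, $k+2$ and $k+3$. Some nonzero linear combination $F$ of $\psi$ and $\phi$ has degree at most $1$. For the even number $2j\in\{k+1,k+2\}$ we get $\int x^{2j}|F|^2\dif\mu=0$, which is impossible.

Since $\kappa_{-1}=-1$, we have $\psi+\phi=x\tau$ with $0\ne\tau\in U$, and so $\deg\tau=1$. The relation $k\widehat\psi(k)=\widehat\phi(k)$ now reads $(k+1)\widehat\psi(k)=\widehat\tau(k+1)$, for all $k\ge0$. Together with $\widehat\tau(0)=0$, this is \eqref{eq:pearson}.
\end{proof}

\subsection{Content functions with a repeated value}
\label{subs:repeat}

Let $\nu$ be the image of $\mu$ under $y=x^2$. It is a tame measure on $[0,\infty)$ with moments $m_{2j}$. Given a polynomial $\omega$ of degree at most $1$, define a linear map $\M\colon\C[x]\to\C[y]$ by
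\begin{equation}
    \label{eq:M}
    \M\bigl(F_0(x^2)+xF_1(x^2)\bigr)=F_0(y)+\omega(y)F_1(y).
\end{equation}
Its kernel is $(x-\omega(x^2))\C[x^2]$. If $x-\omega(x^2)\in\cK_0$, then for every $P$ and large $j$
\begin{equation}
    \label{eq:Mmoments}
    \widehat P(2j)=\int y^j\,\M P\,\dif\nu,\qquad \widehat P(2j+1)=\int y^j\,\M(xP)\,\dif\nu .
\end{equation}
If the measure $(x-\omega(x^2))\mu$ is odd, these equalities hold for all $j\ge0$.

\begin{lemma}
\label{lem:repeat}
If $N\ge9$ and $t$ is not free, then $\mu$ is reflective.
\end{lemma}

\begin{proof}
Let $t_k=c$ for infinitely many $k$. Put $R=R_c$ and
\[
    E=\{xP:\ P\in U,\ TP=c\,xP\}\subset\operatorname{span}\{x,\dots,x^{N-1}\}.
\]
Then $\dim E+\dim R=N-1$. Put $K_k=R$ if $t_k=c$, and $K_k=E$ otherwise. By \eqref{eq:criterion},
\begin{equation}
    \label{eq:labels}
    \widehat F(k)=0\qquad\text{for all }F\in K_k,\ k\ge0 .
\end{equation}
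By (T3) we have $E\cap R=0$. Since $R\ne0$, it also follows that $t_k\ne c$ infinitely often.

\smallskip
\emph{Step 1: the spaces $K_k$ alternate.}
Suppose that a subspace of $\operatorname{span}\{x^s,\dots,x^{s'}\}$ is annihilated by $F\mapsto\widehat F(k)$ for infinitely many $k$ of a given parity. By (T2), its dimension is at most the number of odd integers in $[k+s,k+s']$. This gives $\dim R\le\lceil(N+1)/2\rceil$ and $\dim E\le\lceil(N-1)/2\rceil$. Since $N\ge9$, we obtain
\begin{equation}
    \label{eq:dims}
    \dim E\ge3,\qquad\dim R\ge4 .
\end{equation}

Suppose that $K_k=K_{k+1}$ infinitely often. Then for infinitely many $k$ of the same parity we have $K_k=K_{k+1}=K$ and $K_{k+2}=K'$, where $K$ is fixed and $\{K,K'\}=\{E,R\}$. The space $K+xK$ is annihilated at $k$, and $K+xK'$ is annihilated at $k+1$. Both lie in $\cP_{N+1}$, and if $K=E$ both lie in $x\cP_N$. So the sum of their dimensions is at most $N+2$, and at most $N+1$ if $K=E$.

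On the other hand, their intersection contains $K$ and their sum contains $x(E\oplus R)$. So the sum of their dimensions is at least $\dim K+N-1$. Thus $\dim R\le3$ or $\dim E\le2$, contrary to \eqref{eq:dims}.

Hence the spaces $K_k$ alternate for large $k$. There is $i\in\{0,1\}$ with $E\subset\cK_i$ and $R\subset\cK_{i+1}$. By \eqref{eq:K}, $E\oplus R\subset G\cP_{N-g}$, so $g\le2$.

\smallskip
\emph{Step 2: $\cK_0$ contains a polynomial $x-\omega(x^2)$ with $\deg\omega\le1$.}
Suppose first that $g=2$. Then $E\oplus R=G\cP_{N-2}$. Since the elements of $E$ vanish at $0$, the space $E$ is spanned by $xG,x^3G,\dots$, and $R$ is spanned by $G,x^2G,x^4G,\dots$. From $E\subset xU$ we get $\widehat G(0)=\widehat G(2)=0$.

Assume that $\widehat G(k)=\widehat G(k+2)=0$ for an even $k$. Since $\int x^kG^2\dif\mu>0$, we have $\widehat G(k+1)\ne0$. As $xG\in E$, \eqref{eq:labels} forces $K_k=R$, and so $\widehat G(k+4)=0$. By induction $G\in\cK_0$.

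If $g\le1$, then $G$ or $xG$ lies in $\cK_0$. In all cases $\cK_0$ contains a nonzero polynomial of degree at most $2$. By (T2) it is not even, so it can be scaled to the stated form.

\smallskip
\emph{Step 3: the bound on the moments.}
Put $\M'P=\M(x^iP)$ and $t'_j=t_{2j+i}$. By \eqref{eq:Mmoments}, $\ker\M'=\cK_i$, and the pairs $(\M'(xP),\M'(TP))$, $P\in U$, are relations for the measure $\nu$ and the sequence $t'$. They span a space of dimension at least $\dim R$, since $\M'$ is injective on $R$.

The sequence $t'$ is free. Indeed, if it took a value $c'$ infinitely often, then $R_{c'}\subset\cK_i$ by (T2) for $\nu$. Then both $\cK_0$ and $\cK_1$ would contain polynomials of degree $N$, contrary to \eqref{eq:K}.

By \eqref{eq:M}, the map $\M'$ sends the span of two or more consecutive powers of $x$ onto a span of consecutive powers of $y$. Write $\M'\cP_N=y^s\cP_n$. Then $n\ge4$, and
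\[
    n=N-\dim(\cK_i\cap\cP_N)\le N-\dim E=\dim R+1 .
\]
Divide the relations by $y^s$ and shift $t'$ accordingly. If $n\le\dim R$, then $\nu$ is an Euler measure by Lemma~\ref{lem:defect1}.

Otherwise $n=\dim R+1\ge5$ and $\cK_i\cap\cP_N=E$. This kernel lies in both $x\cP_{N-1}$ and $\cP_{N-1}$, so the images of these two spaces are hyperplanes in $y^s\cP_n$. The first image contains the highest power of $y$ and the second contains the lowest. Hence they are $y^{s+1}\cP_{n-1}$ and $y^s\cP_{n-1}$, and Proposition~\ref{prop:core} applies to $\nu$. Either $\nu$ is an Euler measure, or Lemma~\ref{lem:mobius} applies to it.

In every case the moments of $\nu$ satisfy $m_{2j}\le(Cj)^j$.
\end{proof}

\subsection{Reflective weights}
\label{subs:reflective}

Let $N\ge9$. If $t$ is free, then Proposition~\ref{prop:core} and Lemma~\ref{lem:pearson} show that $\mu$ is classical or reflective. If $t$ is not free, $\mu$ is reflective by Lemma~\ref{lem:repeat}. It remains to treat reflective $\mu$.

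Write $G^-(x)=G(-x)$, let $\mu^-$ be the reflection of $\mu$, and define $\Pi$ by
\[
    \Pi(x^2)=-G(x)G^-(x).
\]
Then $\deg\Pi=g$ and $\Pi(0)\ne0$. By \eqref{eq:criterion}, for $P\in U$ and either parity $i$,
\begin{equation}
    \label{eq:preserve}
    xP\in\cK_i\quad\Longrightarrow\quad TP\in\cK_i .
\end{equation}

\begin{lemma}
\label{lem:even}
If $G\mu$ is even, then $\mu$ is a dilation of a weight in {\rm(II)}.
\end{lemma}

\begin{proof}
The polynomials $G$ and $G^-$ are coprime. Otherwise $G$ would be an even quadratic, so $\mu$ would be even and $g$ would be $0$. The measure $v=\mu/G^-$ is even, and $(|G|+|G^-|)\,|v|=\mu+\mu^-$. So $|v|\le C(\mu+\mu^-)$.

Write $N-g=2l+i$ with $i\in\{0,1\}$; then $l\ge3$. Let $v'$ be the image of $x^{2i}v$ under $y=x^2$. The measures $v'$ and $\Pi v'$ change sign finitely many times, so they are tame. For a polynomial $P$, write the part of $PG^-$ of parity $i$ as $x^i(\mathsf FP)(x^2)$. Then
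\[
    \widehat P(2j+i)=\int y^j\,\mathsf FP\,\dif v',\qquad
    \ker\mathsf F=\cK_i,\qquad \mathsf F\cP_N\subset\cP_{l+g}.
\]
So the pairs $(\mathsf F(xP),\mathsf F(TP))$, $P\in U$, are relations for $v'$ and $t'_j=t_{2j+i}$. If $\deg P=N-1$, the first component has degree $l+g$ and the second has smaller degree. By (T2) for $v'$, the sequence $t'$ is therefore free.

Here $\cK_1=G\C[x^2]$ and $\cK_0=xG\C[x^2]$. The functional $P\mapsto\widehat P(0)$ vanishes on $\cK_0$. It does not vanish on $\cK_1\cap\cP_{N-1}$, because $\int G^2\dif\mu>0$. Counting monomials, we get
\[
    \dim(xU\cap\cK_i)=l-1+i,\qquad\dim(xU\cap\cK_{i+1})=l .
\]
By the first equality, our relations span a space of dimension $N-1-(l-1+i)=l+g$. So $v'$ is an Euler measure by Lemma~\ref{lem:defect1}.

The map $\mathsf F$ embeds $\cK_{i+1}$ into $\Pi\,\C[y]$. By \eqref{eq:preserve} and the second equality, division by $\Pi$ gives $l$ independent relations of degree at most $l$ for $\Pi v'$. So $\Pi v'$ is an Euler measure too.

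Thus the polynomial $\Pi$, with $\Pi(0)\ne0$, is the ratio of two Euler densities with the same support. If the support is unbounded, $\Pi$ is constant, and $\mu$ is a dilation of $|x|^ae^{-x^2}\dif x$. If it is bounded, we dilate it to $[0,1]$, and then $\Pi$ is proportional to $(1-y)^g$. Since $G$ and $G^-$ are coprime, $G^-$ is proportional to $(1+x)^g$, possibly after a reflection. Hence $\mu=G^-v$ has the form (II) with $e=g$.
\end{proof}

\begin{lemma}
\label{lem:odd}
If $G\mu$ is odd, then $\mu$ is a dilation of a weight in {\rm(III)}.
\end{lemma}

\begin{proof}
By (T2), $G$ is not even, so we may scale it to $G=x-\omega(x^2)$ with $\deg\omega\le1$ and $\omega(0)\ne0$. Then $\Pi=y-\omega^2=\M(xG)$. The oddness of $G\mu$ means that
\begin{equation}
    \label{eq:mu-from-nu}
    \mu=\Bigl(1+\frac{\omega(x^2)}{x}\Bigr)\frac{\mu+\mu^-}{2}.
\end{equation}
Since $\mu$ and $\mu^-$ are positive, $\Pi\ge0$ on the support of $\nu$. As $\Pi(0)<0$, this support does not contain $0$. So $\nu$ is not an Euler measure.

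We have $\cK_0\cap\cP_{N-1}\subset U$. By \eqref{eq:preserve}, the map $xP\mapsto TP$ embeds $\cK_1\cap\cP_N$ into $\cK_1\cap\cP_{N-1}$. So these two spaces are equal, and $N\equiv g\pmod 2$ by \eqref{eq:K}.

This map has an eigenvector $xP$, with an eigenvalue $c\ne0$. By \eqref{eq:Mmoments} and (T2) for $\nu$, we have $\widehat{xP}(2j)\ne0$ for large $j$. Hence $t_{2j}=c$ for large $j$. Dividing $t$ and $T$ by $c$, we obtain
\begin{equation}
    \label{eq:divisible}
    xP-TP\in\cK_0=G\,\C[x^2]\qquad\text{for all }P\in U .
\end{equation}

Put $n=\lfloor N/2\rfloor\ge4$. Either $N=2n$ and $\deg\omega=1$, or $N=2n+1$ and $\deg\omega=0$. In both cases
\begin{equation}
    \label{eq:Mdegrees}
    \M\cP_{N-1}=\M\cP_N=\cP_n,\qquad\deg\M(x^{N+1})=n+1 .
\end{equation}
Every $F\in\cP_n$ with $\int F\dif\nu=0$ equals $\M P$ for some $P\in U$. Equation \eqref{eq:criterion} at $k=2j+1$ reads
\[
    t_{2j+1}\int y^{j+1}F\,\dif\nu=\int y^j\,T'F\,\dif\nu,\qquad T'F=\M(x\,TP)\in\cP_n .
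\]
By (T3), $T'F$ does not depend on the choice of $P$. Thus $(\nu,n+1)$ is hypergeometric. Let $R'_1$ be the space of all polynomials $yF-T'F$. By \eqref{eq:divisible}, every element of $R_1'$ is divisible by $\Pi$.

Since $\nu$ lives on $[0,\infty)$, the sequence $t_{2j+1}$ is free by (T2). As $n+1\ge5$ and $\nu$ is not an Euler measure, Proposition~\ref{prop:core} and Lemma~\ref{lem:pearson} apply. They give a Pearson pair $\psi,\tau$ for $\nu$.

Suppose that $R_1'$ has the form \eqref{eq:fibre}. The cases $i=0,1$ show that $\Pi$ divides $\tau$. The zero of $\tau$ is the mean of $\nu$. But $\Pi$ is concave, so its value at the mean is at least $\int\Pi\,\dif\nu>0$, a contradiction. Hence $R'_1=\psi\cP_{n-1}$. Therefore $\Pi$ divides $\psi$, and $\deg\psi=2$ because $R_1'$ contains a polynomial of degree $n+1$.

So $\nu$ is a Jacobi weight, and the zeros of $\Pi$ are endpoints of its support. If $g=1$, the zero is the left endpoint, since $\Pi\ge0$ on the support. After a real dilation, $\nu$ is proportional to $(y-p^2)^a(1-y)^b\dif y$ and $G$ is proportional to $(x-p)(x-1)^{g-1}$, with $0<|p|<1$. Now \eqref{eq:mu-from-nu} gives the weight (III) with $e=g-1$. The congruence $N\equiv g\pmod 2$ is the stated parity condition.
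\end{proof}

This proves the ``only if'' part of Theorem~\ref{thm:main}. Dilations preserve \eqref{eq:hyp}, so the ``if'' part follows from Theorem~\ref{thm:formulas}. \qed

\section{Corollaries and special cases}
\label{sec:cor}

\subsection{Rational content functions and positive matrices}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
The ``if'' parts follow from Theorem~\ref{thm:formulas}.

(a) Let $r$, and hence $t$, be rational. Equation \eqref{eq:criterion} with $\deg P=N-1$ gives
\[
    |m_{k+N}|\le Ck^C\max_{0\le i<N}|m_{k+i}|\qquad(k\ge1).
\]
So $\log m_{2j}=O(j\log j)$, and \eqref{eq:growth} holds automatically. The function $t$ is not constant, by (T3) and because $R_c\ne0$. So $t$ is free, and Proposition~\ref{prop:core} applies to \eqref{eq:W}. For rational $t$, case (iii) implies case (i). In case (i) the weight is classical by Lemma~\ref{lem:pearson}, and in case (ii) it is classical by definition.

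(b) If $t_k=c$ infinitely often, then $\widehat F$ has infinitely many zeros for every $F\in R_c$. This contradicts (T2). So $t$ is free, and Proposition~\ref{prop:core} and Lemma~\ref{lem:pearson} show that $\mu$ is classical.
\end{proof}

\subsection{Continuous potentials}

The weights (II) with $a\ne0$ vanish or blow up at an interior point, and those with $a=0$ are classical. The weights (III) have disconnected support. Theorem~\ref{thm:main} therefore gives the following.

\begin{cor}
Let $V$ be a continuous real function on an open interval, and let $\mu$ be proportional to $e^{-V}\dif x$ there. Assume \eqref{eq:growth}. If $(\mu,N)$ is hypergeometric for one $N\ge9$, then $\mu$ is a Gaussian, Laguerre or Jacobi weight. In particular, for $N\ge9$ the only superintegrable confining polynomial potentials on $\mathbb R$ are the quadratic ones.
\end{cor}

\subsection{The role of the hypotheses}
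\label{subs:sharp}

The log-normal (Stieltjes--Wigert) weight is hypergeometric for every $N$ \cite[Section~4.2]{MM}, and for it $\log m_{2j}$ grows like a constant times $j^2$. So $o(j^2)$ cannot be replaced by $O(j^2)$ in Theorem~\ref{thm:main}.

The $q$-Selberg weights are hypergeometric, compactly supported and purely atomic \cite[Section~5.5]{MM}. So the absence of atoms is needed too.

Finally, \emph{every} even weight is hypergeometric for $N=3$. In this case $U$ is spanned by $x$ and $x^2-m_2$, and \eqref{eq:criterion} holds with
\[
    Tx=1,\quad T(x^2-m_2)=x,\quad t_{2j}=\frac{m_{2j}}{m_{2j+2}},\quad
    t_{2j+1}=\frac{m_{2j+2}}{m_{2j+4}-m_2m_{2j+2}} .
\]

\section{Proof of Theorem \ref{thm:formulas}}
\label{sec:sufficiency}

We verify the criterion of Lemma~\ref{lem:criterion} in each case.

\subsection{The families (I) and (II)}

Let $\mathcal Dx^k=\eta_kx^{k-1}$, where $\eta_0=0$ and $\eta_k>0$ for $k\ge1$. Suppose that we have an $(N-1)$-dimensional space of polynomials $Q$ and a linear map $Q\mapsto P\in\cP_{N-1}$ such that
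\begin{equation}
    \label{eq:parts}
    \int fP\,\dif\mu=\int(\mathcal Df)\,Q\,\dif\mu\qquad\text{for all polynomials }f .
\end{equation}
Then $P\in U$. The map is injective by (T3), so it is a bijection onto $U$. There are two situations in which \eqref{eq:criterion} follows.
\begin{itemize}
    \item If all $Q$ have degree less than $N$, put $TP=Q$. Then $r(c)=\eta_{N+c}$.
    \item If $\deg(xP+\kappa Q)<N$ for all $Q$ and a fixed $\kappa>0$, put $TP=xP+\kappa Q$. Then $r(c)=\eta_{N+c}/(\eta_{N+c}+\kappa)$.
\end{itemize}

For a classical weight with Pearson pair $\psi,\tau$, take $\mathcal D=\dif/\dif x$, $Q=\psi F$ and $P=\tau F-\psi F'$, where $F\in\cP_{N-2}$. The Gaussian and Laguerre weights fall under the first situation. For the Jacobi weight, $\psi=(x-p)(q-x)$ and $\tau$ has leading coefficient $a+b+2$. So it falls under the second, with $\kappa=N+a+b$. For later use we note that in this case
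\begin{equation}
    \label{eq:jacobiT}
    t_k=1+\frac{N+a+b}{k+1},\qquad xP-TP\in\psi\,\cP_{N-2}.
\end{equation}

For the weights (II) we use the Dunkl operator
\[
    \mathcal Df=f'+\frac a2\cdot\frac{f(x)-f(-x)}{x},
\]
for which $\eta_k=[k]$. It is skew-symmetric with respect to $|x|^a\dif x$, and it satisfies the Leibniz rule when one factor is even. For $|x|^ae^{-x^2}$, equation \eqref{eq:parts} holds with $Q\in\cP_{N-2}$ and $P=2xQ-\mathcal DQ$.

For $|x|^a(1-x^2)^b(1+x)^e$, integrate $\mathcal Df$ by parts against $(1-x^2)^{b+1}F$. This gives \eqref{eq:parts} with
\[
    Q=\frac{(1-x^2)F}{(1+x)^e},\qquad
    P=\frac{2(b+1)xF-(1-x^2)\mathcal DF}{(1+x)^e},\qquad F\in\cP_{N+e-2},
\]
provided that $P$ and $Q$ are polynomials. For $e=0$ there is no condition. For $e=1$ it suffices that $F(-1)=0$. For $e=2$ it suffices that $F(-1)=0$ and that the derivative of the numerator of $P$ vanishes at $-1$. In each case we impose $e$ linear conditions on a space of dimension $N+e-1$, so an $(N-1)$-dimensional space remains.

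If $F_*$ is the coefficient of $x^{N+e-2}$ in $F$, the coefficients of $x^N$ in $xP$ and in $Q$ are $(2b+[N+e])F_*$ and $-F_*$. So we are in the second situation, with $\kappa=2b+[N+e]>0$.

\subsection{The family (III)}

Write $N=2n+1-e$. Put $\omega=p$ if $e=0$, and $\omega=(p+y)/(1+p)$ if $e=1$. Then $G=x-\omega(x^2)$ is proportional to $(x-p)(x-1)^e$, and $G\mu$ is odd. So \eqref{eq:Mmoments} holds for all $j\ge0$, and \eqref{eq:Mdegrees} holds as well.

The measure $\nu$ is the Jacobi weight $(y-p^2)^a(1-y)^b$. The polynomial $\Pi=\M(xG)$ has degree $1+e$ and divides $(y-p^2)(1-y)$. Let $t'$ and $T'$ be the data \eqref{eq:jacobiT} for the pair $(\nu,n+1)$. For $P\in U$ put $F=\M P$ and define
\[
    TP=xP-G(x)\,C(x^2),\qquad C=\frac{yF-T'F}{\Pi}\in\cP_{n-e}.
\]
Then $\deg TP\le N$, and
\[
    \M(TP)=\M(xP),\qquad\M(x\,TP)=T'F .
\]
Since $\deg T'F\le n$, \eqref{eq:Mdegrees} shows that $\deg TP<N$. By \eqref{eq:Mmoments}, the criterion \eqref{eq:criterion} holds with
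\[
    t_{2j}=1,\qquad t_{2j+1}=t'_j=1+\frac{n+1+a+b}{j+1}.
\]
This gives the content product in \eqref{eq:twocut}.

It remains to find the series $\cH$ of Lemma~\ref{lem:criterion}. By \eqref{eq:jacobi}, the corresponding series for $(\nu,n+1)$ is
\[
    \cH_\nu(y)=(1-y)^{-(n+1+a)}(1-p^2y)^{-(n+1+b)} .
\]
Put $\Phi(z)=\cH(z)/\cH_\nu(z^2)$. By \eqref{eq:basis}, the map $P\mapsto\sum_k\widehat P(k)z^k/\pi_k$ sends $P_j$ to $z^j\cH(z)$. Since $\pi_{2j}=(t'_0\cdots t'_{j-1})^{-1}$, the even part of the image of $P$ is the analogous series for $\nu$ and $\M P$, evaluated at $z^2$. So for every $j<N$ the even part of $z^j\Phi(z)$ is a polynomial of degree at most $2n$. Taking $j=N-1$ and $j=N-2$, we see that $\Phi$ is a polynomial of degree at most $1+e$.

Let $B(z)=\sum_jB_jz^j=z\Phi(-z)$. It has degree less than $N$. The series $B(z)\cH(z)$ is odd, so the polynomial $\sum_jB_jP_j$ lies in the kernel of $\M$ and is divisible by $G$.

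Let $x_0$ be a zero of $G$. By the definition of $T$, we have $P_{j-1}(x_0)=x_0P_j(x_0)$. Hence
\[
    0=\sum_jB_jP_j(x_0)=P_0(x_0)\,B(1/x_0).
\]
Here $P_0(x_0)\ne0$, since otherwise the whole basis $P_0,\dots,P_{N-1}$ would vanish at $x_0$. So $\Phi(-1/x_0)=0$. As $\Phi(0)=1$, we conclude that
\[
    \cH(z)=\frac{(1+pz)(1+z)^e}{(1-z^2)^{n+1+a}(1-p^2z^2)^{n+1+b}} .
\]
Expanding $\log\cH$ gives \eqref{eq:twocut-u}. \qed

\section{Conclusion and open problems}
\label{sec:conclusion}

Among weights without atoms that satisfy \eqref{eq:growth}, superintegrability at one size $N\ge9$ leaves only the families (I)--(III). The families (I) and (II) are superintegrable at all these sizes. A weight of family (III) is superintegrable at every second one of them and at no other.

\paragraph{Structural interpretation.}
The Schur averages are the Pl\"ucker coordinates of the span of $N$ shifts of the moment sequence. The form \eqref{eq:hyp} says that this space is also generated by a weighted shift. When $t$ is free, comparing the two shifts places the blocks of moments on two scrolls, and the Pearson equation appears when the scrolls coincide. Formula \eqref{eq:twocut} extends Sushkov's observation on the role of the endpoints to two intervals: the position $p$ of the gap enters only through $\mathbf u^*$.

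\paragraph{Open problems.}
\begin{enumerate}
    \item What is the classification for $4\le N\le8$? For $5\le N\le8$, Theorem~\ref{thm:rational} covers rational content functions and weights on $[0,\infty)$.
    \item Which further solutions appear if atoms are allowed and \eqref{eq:growth} is dropped? Lemma~\ref{lem:tame} then fails, and the $q$-deformed weights enter.
    \item Is there an analogous converse to Kadell's integral, for averages of Jack polynomials in $\beta$-ensembles? Lemma~\ref{lem:criterion} relies on the determinantal structure at $\beta=2$.
\end{enumerate}

\end{document}
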